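\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Hc}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Db}{\overline D}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax sensor fusion with unknown noise variances: exact rules for at most two residual degrees of freedom and sharp asymptotics for at least four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the largest detection probability that a fusion rule can guarantee when independent Gaussian sensors have unknown noise variances and only their total signal-to-noise ratio (SNR) is bounded from below. If every sensor has at most two residual degrees of freedom, we find an exactly minimax rule for every number of sensors, false alarm level and SNR. If every sensor has at least four, we find the limiting minimax detection probability, with its exact constant, under a growth condition on the network. The second result also covers completely unknown covariance matrices. We show that the fused generalized likelihood ratio test is never minimax for two or more sensors. With $K$ identical sensors of fixed dimensions it needs a total SNR that is exponential in $\sqrt K$, whereas a polynomial in $K$ suffices.
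\end{abstract}

\section{Introduction}

This paper concerns the limits of joint detection when every sensor must estimate its own noise level. Oreshkin and Turkina~\cite{OT} showed that the generalized likelihood ratio test (GLRT) for this problem fuses the single-sensor statistics by a weighted geometric mean, and they studied its distributions. We ask how much any other rule can gain. A designer seldom knows which modality will respond to a target. We therefore compare rules by the detection probability that they guarantee over all divisions of a given total SNR. With known variances the best rule is the energy detector, and the theory is classical~\cite{IS}. With unknown variances the problem has no symmetry that moves energy continuously between sensors, and the least favourable division has to be found.

Marden~\cite{Marden} gave admissibility conditions and generalized Bayes rules for combining independent $F$ tests. The fused GLRT also appears in high-dimensional mean testing, as the diagonal test of Hu, Tong and Genton~\cite{HTG} and the block test of Shin et al.~\cite{Shin}. These papers compute its power for bounded noncentralities and growing samples. Szab\'o et al.~\cite{Szabo} found minimax rates for combining studies with a common signal in the many normal means model. Closest to our finite-sample result, Wang~\cite{Wang} uses a likelihood ratio mixed over one unknown active coordinate, of unknown variance, as an exact power benchmark. To our knowledge, neither an exact minimax rule nor the sharp constant for records of fixed length was known when the SNR can be divided arbitrarily.

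Our contribution consists of (i) an exactly minimax rule for arbitrary sensors with at most two residual degrees of freedom, together with a proof that the underlying bound is not always attained beyond two, (ii) the sharp asymptotic minimax detection probability for growing networks of sensors with at least four, including sensors with completely unknown covariance matrices, a setting proposed for future work in~\cite{OT}, and (iii) a proof that the fused GLRT is never minimax and can need an exponentially larger SNR, even with two sensors. For many identical sensors with three residual degrees of freedom we obtain only the order of the required SNR.

Section~\ref{s:problem} gives the models and the criterion. Section~\ref{s:rules} introduces two fusion rules, and Section~\ref{s:limits} states the theorems. Sections~\ref{s:disc} and~\ref{s:concl} contain a discussion and closing remarks. Full proofs are in the appendices.

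\section{Problem Statement}\label{s:problem}

There are $K$ independent sensors. In the main model, called \emph{Model V}, sensor $i$ observes
\[
\mathbf x_i=\mathbf H_i\theta_i+\boldsymbol\xi_i,\qquad
\boldsymbol\xi_i\sim\mathcal N(0,\sigma_i^2\mathbf C_i).
\]
The $N_i\times d_i$ matrix $\mathbf H_i$ is known and has rank $d_i\ge1$, and $\mathbf C_i$ is known and positive definite. The parameters $\theta_i$ and $\sigma_i^2>0$ are unknown. The sensor has $c_i=N_i-d_i\ge1$ \emph{residual degrees of freedom} and SNR
$\lambda_i=\theta_i^T\mathbf H_i^T\mathbf C_i^{-1}\mathbf H_i\theta_i/\sigma_i^2$.
Let $R_i$ and $S_i$ be the energies of the whitened observation in the signal subspace and in its orthogonal complement. They are independent, and we write
\begin{equation}\label{e:Z}
Z_i=1+\frac{R_i}{S_i},\qquad B_i=1-\frac1{Z_i},\qquad
R_i\sim\chi^2_{d_i}(\lambda_i),\quad S_i\sim\chi^2_{c_i}.
\end{equation}
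For $K=2$ this is the model of~\cite{OT}.

In \emph{Model C}, sensor $i$ records $N_i>d_i$ independent snapshots from $\mathcal N_{d_i}(\theta_i,\Sigma_i)$, with $\Sigma_i$ positive definite and completely unknown. Here $c_i=N_i-d_i$, $\lambda_i=N_i\theta_i^T\Sigma_i^{-1}\theta_i$ and $Z_i=1+T_i^2/(N_i-1)$, where $T_i^2$ is Hotelling's statistic. The law of $Z_i$ is again given by~\eqref{e:Z}. In either model we call the sensors \emph{identical} if they share the same $(c,d)$. Their unknown parameters may still differ.

The null hypothesis $\Hc_0$ is that all $\theta_i$ vanish. Fix a false alarm level $\alpha\in(0,1)$, and put $|\lambda|=\sum_i\lambda_i$. For $\Lambda>0$ define
\[
D(\phi;\Lambda)=\inf_{|\lambda|\ge\Lambda}\E\phi,\qquad
D^*(\Lambda)=\sup_\phi D(\phi;\Lambda).
\]
The infimum is over all signal and noise parameters with $|\lambda|\ge\Lambda$. The supremum is over all tests, based on the raw data and possibly randomized, whose false alarm probability is at most $\alpha$ for all noise parameters. A test attaining it is \emph{minimax}.

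The GLRT $\phi_G$ is the size $\alpha$ test that rejects for large $\sum_iN_i\log Z_i$. For a target detection probability $\beta\in(\alpha,1)$, the required SNRs are
\[
\Lambda^*=\inf\{\Lambda:D^*(\Lambda)\ge\beta\},\qquad
\Lambda_G=\inf\{\Lambda:D(\phi_G;\Lambda)\ge\beta\}.
\]
We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\delta_*=z_\alpha+\Phi^{-1}(\beta)$.

\section{Mixture and additive fusion rules}\label{s:rules}

The likelihood ratio of $B_i$ at SNR $\lambda$ against SNR zero is
\[
L_{i,\lambda}(b)=e^{-\lambda/2}M_i(\lambda b/2),\qquad
M_i(x)={}_1F_1(N_i/2;d_i/2;x).
\]
Suppose that sensor $i$ is chosen with probability $w_i$ and receives the whole SNR $\Lambda$. Minimizing the Neyman--Pearson power over probability vectors $w$ gives the \emph{single-sensor bound}
\begin{equation}\label{e:bound}
\Db(\Lambda)=\min_w\ \min_{q\ge0}
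\Big\{q\alpha+\E_0\Big(\sum_iw_iL_{i,\Lambda}(B_i)-q\Big)_+\Big\}.
\end{equation}
This is a convex problem in $K$ free variables. The \emph{mixture rule} is the size $\alpha$ test that rejects for large $\sum_iw_iL_{i,\Lambda}(B_i)$, with a minimizing $w$. For identical sensors, convexity and symmetry allow $w_i=1/K$, and we make that choice.

The second rule is built from the unbiased estimates of the SNRs,
\[
X_i=(c_i-2)Z_i-(N_i-2),\qquad T=\sum_iX_i .
\]
It is meant for a sequence of networks, in which $K$ and all dimensions may vary. We suppress the index of the sequence. We assume that all $c_i\ge4$ and that there are positive numbers $s$ with
\begin{equation}\label{e:growth}
\rho:=\max_i\frac{N_i}{c_i}=o(s),\qquad \sum_iv_i\sim s^2,\qquad
v_i=\begin{cases}
\dfrac{2d_i(N_i-2)}{c_i-4},&c_i\ge5,\\[8pt]
d_i(d_i+2)\log(s/N_i),&c_i=4.
\end{cases}
\end{equation}
This holds for $K\to\infty$ identical sensors of fixed dimensions. It also holds for fixed $K$ if $\rho$ is bounded and $\sum_id_i\to\infty$. The \emph{additive rule} $\phi_A$ rejects when
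\begin{equation}\label{e:add}
T>zs\qquad\text{or}\qquad\max_iZ_i>\varepsilon s .
\end{equation}
Here $\varepsilon\to0$ so slowly that the second event has vanishing null probability, which Lemma~\ref{l:null} shows is possible, and $z$ is chosen to give size $\alpha$. The rule does not depend on $\Lambda$. Sums of studentized squares are familiar from~\cite{SD}, and the second event is a power enhancement term in the sense of~\cite{FLY}.

\section{Limits of the fused detection performance}\label{s:limits}

\subsection{Exact performance for a fixed network}

\begin{thm}\label{t:exact}
In Model V we always have $D^*(\Lambda)\le\Db(\Lambda)$.
\begin{enumerate}
\item[(a)] Suppose that $c_i\le2$ for all $i$. Then for every $K$, $d_1,\dots,d_K$, $\alpha$ and $\Lambda$, the mixture rule is minimax and $D^*(\Lambda)=\Db(\Lambda)$.
\item[(b)] Fix $\alpha$ and $K\ge2$ identical sensors with $c\ge3$. For all sufficiently small $\Lambda$, the mixture rule is minimax and $D^*(\Lambda)=\Db(\Lambda)$. For all sufficiently large $\Lambda$, we have $D^*(\Lambda)<\Db(\Lambda)$.
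\end{enumerate}
\end{thm}

\begin{proof}
Appendix~\ref{a:exact} carries out these steps: 1) show that the distribution function of $B_i$ is log-convex in the SNR if $c_i\le2$; 2) deduce by a coupling that every division of the SNR stochastically dominates a mixture of single-sensor alternatives; 3) for $c\ge3$, show that the power is concave in the division at low SNR; 4) at high SNR, show that the rule misses two half-strength signals more often than one full-strength signal.
\end{proof}

\subsection{Sharp performance for a growing network}

\begin{thm}\label{t:sharp}
In Model V or Model C, suppose that all $c_i\ge4$ and that~\eqref{e:growth} holds. If $\Lambda/s\to\delta\in(0,\infty)$, then
\[
\lim D^*(\Lambda)=\lim D(\phi_A;\Lambda)=\Phi(\delta-z_\alpha).
\]
\end{thm}

\begin{proof}
Appendix~\ref{a:sharp} carries out these steps: 1) prove that $T/s$ is asymptotically normal under $\Hc_0$; 2) show that a signal either shifts $T$ by its total SNR or makes some $Z_i$ large; 3) realize polynomials in $Z_i$ with nonnegative coefficients as ratios of marginal densities under proper priors; 4) choose polynomials whose product is asymptotically exponential in $T$; 5) deduce that the total SNR concentrates under the resulting prior.
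\end{proof}

\begin{cor}\label{c:rates}
In Model V, for $K\to\infty$ identical sensors with fixed $c$ and $d$,
\[
\begin{array}{ll}
\Lambda^*\asymp K^{2/c},&c\le3,\\[3pt]
\Lambda^*\sim\delta_*\sqrt{d(d+2)K(\log K)/2},&c=4,\\[3pt]
\Lambda^*\sim\delta_*\sqrt{2dK(N-2)/(c-4)},\qquad&c\ge5.
\end{array}
\]
The last two statements also hold in Model C.
\end{cor}

The corollary is proved in Appendix~\ref{a:glrt}.

\subsection{Performance of the fused GLRT}

\begin{thm}\label{t:glrt}
The following statements hold in both models.
\begin{enumerate}
\item[(a)] If $K\ge2$, then $D(\phi_G;\Lambda)<D^*(\Lambda)$ for all dimensions, all $\alpha$ and all $\Lambda$.
\item[(b)] For $K\to\infty$ identical sensors of fixed dimensions,
$\log\Lambda_G\sim\delta_*\tau\sqrt K$. Here $\tau^2=\psi'(c/2)-\psi'(N/2)$ and $\psi$ is the digamma function.
\item[(c)] Let $K=2$, let sensor 1 have fixed dimensions with $c_1\ge4$, and let $c_2=d_2=n\to\infty$. Then $\Lambda^*\sim2\delta_*\sqrt n$ and $\log\Lambda_G\sim\Lambda^*/N_1$.
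\end{enumerate}
\end{thm}

\begin{proof}
Appendix~\ref{a:glrt} carries out these steps: 1) show by analytic continuation that the GLRT is not the Neyman--Pearson test against any prior on $\{|\lambda|=\Lambda\}$; 2) bound its guaranteed power on both sides by its powers at single-sensor alternatives.
\end{proof}

\section{Discussion of Results}\label{s:disc}

Theorem~\ref{t:exact}(a) covers any number of independent normal means, each measured in duplicate or triplicate with its own unknown variance. For identical sensors with $c=2$ the minimax statistic is elementary:
\[
\sum_i\Big(1+\frac{\Lambda B_i}{d}\Big)\exp\Big(-\frac{\Lambda}{2Z_i}\Big).
\]
It is designed for one active sensor, and no spreading of the signal can reduce its power.

With known variances, identical sensors need a total SNR of $(1+o(1))\delta_*\sqrt{2dK}$. For $c\ge5$ the asymptotic price of unknown variances is therefore exactly $\sqrt{(N-2)/(c-4)}$.

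As an illustration, take the two sensor types in the numerical example of~\cite{OT}. For many sensors with 16 samples and three signal parameters, the price is $\sqrt{14/9}$, just under 1~dB. Sensors with six samples and two signal parameters fall in the critical case $c=4$. For them the required total SNR is, to first order,
\[
\underbrace{2\delta_*\sqrt K}_{\text{known variances}},\qquad
\underbrace{2\delta_*\sqrt{K\log K}}_{\text{unknown variances, best rule}},\qquad
\underbrace{\exp\{(\delta_*/2+o(1))\sqrt K\}}_{\text{fused GLRT}} .
\]

The loss of the GLRT comes from the logarithm. A sensor with a large SNR $\lambda$ adds only about $N\log\lambda$ to the fused statistic, while every idle sensor adds its full fluctuation. This is a statement about the worst division of the SNR. It does not imply that the GLRT is inferior at every division.

\section{Concluding Remarks}\label{s:concl}

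We have found the best guaranteed detection probability exactly for sensors with at most two residual degrees of freedom, and asymptotically, under~\eqref{e:growth}, for sensors with at least four. We have not determined the asymptotic constant for $c=3$, or the minimax rule for a fixed network with $c\ge3$ outside the low-SNR range. Networks that mix the two regimes, and the analogue of Theorem~\ref{t:exact} for Model C, are also left open.

\appendix

\section{Useful formulae}

\subsection{The noncentral beta distribution}

We drop the sensor index. Let $F_\lambda$ be the distribution function of $B$, and let $I_b$ be the regularized incomplete beta function. Then
\begin{gather}
F_\lambda(b)=\int_0^bL_\lambda\,dF_0
=e^{-\lambda/2}\sum_{j\ge0}\frac{(\lambda/2)^j}{j!}I_b(d/2+j,c/2),\label{e:pois}\\
I_b(a,1)=b^a,\qquad
I_b(a,\tfrac12)=\frac{\sqrt{1-b}}{\pi}\int_0^b\frac{y^{a-1/2}\,dy}{(1-y)\sqrt{b-y}}\quad(0<b<1).\label{e:ib}
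\end{gather}
The last formula is Euler's integral applied to the hypergeometric form of $I_b$; see~\cite[8.17.8 and 15.6.1]{DLMF}. By~\eqref{e:pois}, $B$ is stochastically increasing in $\lambda$.

Comparing power series gives $M'\ge M$ on $[0,\infty)$. Also $M(x)\asymp(1+x)^{c/2}e^x$ there~\cite[Section 13.7]{DLMF}. Integrating in~\eqref{e:pois}, we get
\begin{equation}\label{e:tail}
F_\lambda(b)\asymp\lambda^{c/2-1}e^{-\lambda(1-b)/2}\qquad(\lambda\to\infty),
\end{equation}
uniformly for $b$ in compact subsets of $(0,1)$.

Under $\Hc_0$ we have $1/Z\sim\mathrm{Beta}(c/2,d/2)$. Hence $\operatorname{Var}_0\log Z=\tau^2$ and
\begin{equation}\label{e:mom}
\E_0Z^j=\prod_{k=1}^j\frac{N-2k}{c-2k}\qquad(2j<c).
\end{equation}
In particular $\E_0X=0$ for $c\ge3$, and $\E_0X^2=v$ for $c\ge5$.

\subsection{Least favourable priors}

Model V is invariant under scaling each whitened observation and applying orthogonal maps to its signal and residual components. This group is amenable, with maximal invariant $B=(B_1,\dots,B_K)$. By the Hunt--Stein theorem~\cite[Section 8.5]{LR}, every level $\alpha$ test can be replaced by a level $\alpha$ function of $B$ without decreasing $D$.

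Call a function of $B$ \emph{monotone} if it is nondecreasing in each coordinate. Its power is then nondecreasing in each $\lambda_i$. For a prior $\pi$ on the simplex $\{|\lambda|=\Lambda\}$ put
\[
g_\pi(b)=\int\prod_iL_{i,\lambda_i}(b_i)\,\pi(d\lambda).
\]
This is a nonconstant entire function with nonnegative Taylor coefficients. Its level sets in the cube are null. So the most powerful level $\alpha$ test $\phi_\pi=\one\{g_\pi>q\}$ is monotone and almost everywhere unique.

\begin{lem}\label{l:saddle}
Let $\mathcal C$ be a nonempty closed subset of the simplex. Some prior $\pi$ on $\mathcal C$ minimizes $\int\E_\lambda\phi_\pi\,d\pi$. For every such $\pi$, the test $\phi_\pi$ is the almost everywhere unique maximizer of $\min_{\mathcal C}\E_\lambda\phi$ among level $\alpha$ functions of $B$. The maximum equals $\int\E_\lambda\phi_\pi\,d\pi$.
\end{lem}

\begin{proof}
The level $\alpha$ tests form a convex weak$^*$ compact set, and the priors form a convex weakly compact set. Average power is bilinear and separately continuous, so the minimax theorem gives a saddle point. Every maximin test is then most powerful against every least favourable $\pi$, and hence equals $\phi_\pi$ almost everywhere.
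\end{proof}

If $\mathcal C$ consists of the vertices $\Lambda e_1,\dots,\Lambda e_K$, the lemma gives the value $\Db(\Lambda)$ and the mixture rule. If $\mathcal C$ is the whole simplex, it gives the value $D^*(\Lambda)$ of Model V, because $\phi_\pi$ is monotone. Thus $D^*\le\Db$.

\section{Proof of Theorem~\ref{t:exact}}\label{a:exact}

\subsection{At most two residual degrees of freedom}

By Lemma~\ref{l:saddle}, the mixture rule is monotone and has power at least $\Db(\Lambda)$ at every vertex. Part (a) therefore follows from the next lemma. Its first step is a log-convexity property of the kind studied in~\cite{DS,FR}, for which we claim no novelty. Its coupling is related to the comparisons for proportional hazards in~\cite{PS}.

\begin{lem}
Suppose that all $c_i\le2$ and $|\lambda|=\Lambda$, and put $p_i=\lambda_i/\Lambda$. Every monotone test satisfies
$\E_\lambda\phi\ge\sum_ip_i\E_{\Lambda e_i}\phi$.
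\end{lem}

\begin{proof}
Fix $b\in(0,1)$ and a sensor. By~\eqref{e:ib} there is a finite positive measure $\nu_b$ on $[0,b]$ with $I_b(d/2+j,c/2)=\int y^j\,\nu_b(dy)$ for all $j\ge0$. Then~\eqref{e:pois} gives $F_\lambda(b)=\int e^{-\lambda(1-y)/2}\nu_b(dy)$. By H\"older's inequality,
\begin{equation}\label{e:holder}
F_{i,\lambda_i}\le F_{i,0}\,G_i^{p_i},\qquad\text{where } G_i=F_{i,\Lambda}/F_{i,0}.
\end{equation}
The value $G_i(b)$ is the null average of the increasing function $L_{i,\Lambda}$ over $[0,b]$. So $G_i$ is continuous and increasing, with $G_i(1)=1$. With $G_i(0)=e^{-\Lambda/2}$, it is a distribution function on $[0,1]$. Let $G_i^{-1}(y)=\inf\{b\in[0,1]:G_i(b)\ge y\}$.

Take mutually independent variables $B_i^0\sim F_{i,0}$ and $E_i$, where $E_i$ is exponential with rate $p_i$, and $E_i=\infty$ if $p_i=0$. Put
\[
V_i=\max\{B_i^0,\ G_i^{-1}(e^{-E_i})\}.
\]
The $V_i$ are independent, with distribution functions $F_{i,0}G_i^{p_i}$. By~\eqref{e:holder}, $\E_\lambda\phi\ge\E\phi(V)$.

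Let $J$ be the index of the smallest $E_i$. Then $\Pb(J=i)=p_i$, and $E_J$ is exponential with rate one and independent of $J$. Set $V'_J=V_J$, and $V'_i=B_i^0$ for $i\ne J$. Then $V'\le V$ coordinatewise. Given $J=i$, the coordinates of $V'$ are independent. Coordinate $i$ has distribution function $F_{i,0}G_i=F_{i,\Lambda}$, and the others have their null laws. Hence
$\E\phi(V)\ge\E\phi(V')=\sum_ip_i\E_{\Lambda e_i}\phi$.
\end{proof}

\subsection{Low SNR}

Now let the sensors be identical with $c\ge3$, and write $\phi_\Lambda$ for the mixture rule. Its power at each vertex is $\Db(\Lambda)$. We show that its power is concave on the simplex for small $\Lambda$.

As $\Lambda\to0$, the statistic $\sum_i\{M(\Lambda B_i/2)-1\}/\Lambda$ converges uniformly to a positive multiple of $\sum_iB_i$. So $\phi_\Lambda$ converges almost everywhere to the size $\alpha$ test $\phi_0=\one\{\sum_iB_i>q_0\}$. For a probability vector $p$, the power at $\Lambda p$ is
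\[
e^{-\Lambda/2}\,\E_0\Big[\phi_\Lambda\prod_iM(\Lambda p_iB_i/2)\Big].
\]
We have $M'(0)=1/\E_0B_1$ and $M''(0)=1/\E_0B_1^2$. Therefore $4/\Lambda^2$ times the Hessian of this expression in $p$ converges, uniformly in $p$, to the matrix with entries $\E_0[\phi_0B_iB_j]/\E_0[B_iB_j]$. Its diagonal and off-diagonal entries are
\[
h_2=\frac{\E_0[\phi_0(B_1^2+B_2^2)]}{\E_0[B_1^2+B_2^2]},\qquad
h_{11}=\frac{\E_0[\phi_0B_1B_2]}{\E_0[B_1B_2]}.
\]
On vectors with zero sum it acts as multiplication by $h_2-h_{11}$. It remains to prove $h_{11}>h_2$.

Put $y=B_1+B_2$ and $r=(B_1-B_2)^2/y^2$. Under $\Hc_0$ the conditional density of $r$ given $y$ is proportional to
\[
r^{-1/2}(1-r)^{d/2-1}\big\{(2/y-1)^2-r\big\}_+^{c/2-1},\qquad0<r<1.
\]
Since $c>2$, this family decreases strictly with $y$ in the likelihood ratio order. So $\bar r(y)=\E_0(r\mid y)$ is strictly decreasing.

Now $B_1B_2=y^2(1-r)/4$ and $B_1^2+B_2^2=y^2(1+r)/2$. The densities of $y$ under these two reweightings have ratio proportional to $(1-\bar r(y))/(1+\bar r(y))$, which is strictly increasing. Given $(B_1,B_2)$, the mean of $\phi_0$ is a nondecreasing, nonconstant function of $y$. Hence $h_{11}>h_2$.

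\subsection{High SNR}

Write the acceptance region of $\phi_\Lambda$ as $A=\{\sum_iL_\Lambda(b_i)\le KL_\Lambda(b_-)\}$, with $b_-\in(0,1)$. Since $(\log L_\Lambda)'\ge\Lambda/2$,
\[
[0,b_-]^K\subset A\subset[0,b_+]^K,\qquad b_+=b_-+2\Lambda^{-1}\log K.
\]
Define $b_0$ by $F_0(b_0)^K=1-\alpha$. Then $b_-\le b_0\le b_+$, so $b_\pm=b_0+O(1/\Lambda)$.

By~\eqref{e:tail}, the miss probability at a vertex is at most
\[
F_\Lambda(b_+)\asymp\Lambda^{c/2-1}e^{-\Lambda(1-b_0)/2}.
\]
At $(\Lambda/2,\Lambda/2,0,\dots,0)$ it is at least
\[
F_{\Lambda/2}(b_-)^2F_0(b_-)^{K-2}\asymp\Lambda^{c-2}e^{-\Lambda(1-b_0)/2}.
\]
As $c>2$, we get $D(\phi_\Lambda;\Lambda)<\Db(\Lambda)$ for large $\Lambda$.

Suppose that $D^*(\Lambda)=\Db(\Lambda)$ for such a $\Lambda$. The minimax test supplied by Lemma~\ref{l:saddle} would also be maximin against the vertices. By uniqueness it would equal $\phi_\Lambda$ almost everywhere, a contradiction. \qed

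\section{Proof of Theorem~\ref{t:sharp}}\label{a:sharp}

\subsection{Estimates under $\Hc_0$}

Note that $s\to\infty$, since $\rho>1$. Fix $\nu>0$ and put
\[
t=\nu/s,\qquad m_i=\lceil t(N_i-2)\rceil,\qquad u_i=tX_i/m_i,\qquad W_i=(c_i-2)/S_i .
\]
Since $t\rho\to0$, eventually every sensor with $m_i\ge2$ satisfies
\begin{equation}\label{e:m}
m_i\le2t(N_i-2)\le2t\rho c_i\le c_i/8 .
\end{equation}
Constants $C$ below do not depend on the sensor or on the network.

\begin{lem}\label{l:null}
Under $\Hc_0$, for fixed $\eta>0$ and $\omega\in\mathbb R$, uniformly in $i$:
\begin{enumerate}
\item[(i)] $\Pb(Z_i>\eta s)=o(v_i/s^2)$;
\item[(ii)] $\E[|u_i|;|u_i|>\eta]=o(v_i/s^2)$;
\item[(iii)] $\E[X_i^2;|u_i|\le1]=O(v_i)$;
\item[(iv)] $\E e^{\mathrm i\omega X_i/s}=e^{-\omega^2v_i/(2s^2)}+o(v_i/s^2)$.
\end{enumerate}
Consequently $\max_iZ_i=o_P(s)$ and $T/s\Rightarrow\mathcal N(0,1)$.
\end{lem}

\begin{proof}
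It suffices to treat an arbitrary sequence of sensors, and we may pass to subsequences. We drop the index.

\emph{Case $c\ge5$.} Put $r=9/4$. For $c\ge10$, the Cauchy--Schwarz inequality gives
\[
\|W-1\|_r\le\|S-c+2\|_{2r}\,\|1/S\|_{2r}\le Cc^{-1/2}.
\]
For $5\le c\le9$ the left side is finite, so the final bound still holds. Also $\|R-d\|_r\le C\sqrt d$ and $2dN/c\le v\le10dN/c$. From
\begin{equation}\label{e:split}
X=(R-d)W+d(W-1)
\end{equation}
we get $\|X\|_r\le C\sqrt v$. Note also that $v\le10\rho d\le10\rho^2c$.

We have $Z=\E Z+X/(c-2)$ and $\E Z\le2\rho=o(s)$. Thus
\[
\Pb(Z>\eta s)\le C\Big(\frac{\sqrt v}{cs}\Big)^r\le C\frac v{s^2}\Big(\frac\rho s\Big)^{r-2},
\]
which proves (i). Next, $t^2v/m^2\le t^2v/m\le tv/(N-2)\le10t\rho$. So $\E|u|^r\le Ct^2v(t\rho)^{r/2-1}$, which proves (ii). Statement (iii) follows from $\E X^2=v$.

If $v/s^2\to0$, then (iv) follows from Taylor's formula, with remainder $O((v/s^2)^{r/2})$. If $v/s^2$ is bounded away from zero, then $v\le10\rho d\le10\rho^2c$ forces $c,d\to\infty$. In that case $W\to1$ in probability, and $(R-d)/\sqrt{2d}$ and $\sqrt{c/2}\,(W-1)$ are independent and asymptotically standard normal. Since $v\sim2d+2d^2/c$, formula~\eqref{e:split} gives $X/\sqrt v\Rightarrow\mathcal N(0,1)$. This proves (iv), as $v/s^2$ is bounded.

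\emph{Case $c=4$.} Here $N=o(s)$, so $N^2=o(v)$ and $v=o(s^2)$. Eventually $m=1$. We have $X=2Z-(d+2)$, and $Z$ has density
\[
\tfrac14d(d+2)z^{-3}(1-1/z)^{d/2-1},\qquad z>1.
\]
For $z\ge N$ the last factor is $1+O(N/z)$. On $\{Z\le N\}$ we have $|X|\le2N$. Integration gives, for each fixed $\eta>0$,
\begin{gather*}
\Pb(Z>\eta s)=O(N^2/s^2),\qquad \E[|X|;|X|>\eta s]=O(N^2/s),\\
\E[X^2;|X|\le\eta s]=v+O(N^2).
\end{gather*}
These imply (i)--(iii). For (iv), use $\E X=0$ and consider $e^{\mathrm i\omega X/s}-1-\mathrm i\omega X/s$. Its modulus is at most $2|\omega X|/s$. On $\{|X|\le\eta s\}$ it equals $-\omega^2X^2(1+O(\eta))/(2s^2)$. Take expectations, and let $\eta\to0$ after passing to the limit.

The final assertions follow by summing (i) and the errors in (iv).
\end{proof}

\subsection{Estimates under the alternative}

Put $\mu=\max_i\lambda_i/c_i$. In either model we can realize the laws of the $Z_i$ through
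\begin{equation}\label{e:couple}
R_i=R_i^0+2\sqrt{\lambda_i}\,\zeta_i+\lambda_i\ \ge\ (\zeta_i+\sqrt{\lambda_i})^2 .
\end{equation}
Here $R_i^0$ is the squared norm of a standard normal $d_i$-vector with first coordinate $\zeta_i$. Let $T^0$ be the statistic $T$ computed from the $R_i^0$ and $S_i$.

\begin{lem}\label{l:alt}
For $x>0$ and $\mu>0$ we have $\Pb_\lambda(\max_iZ_i\le x)\le8x/\mu$. If $\mu=o(s)$, then
\begin{equation}\label{e:shift}
T=T^0+|\lambda|+o_P(s+|\lambda|).
\end{equation}
The same expansion holds if $\lambda$ is random, is independent of the noise variables, and satisfies $\mu=o_P(s)$.
\end{lem}

\begin{proof}
The first claim is trivial for $x<1$. For $x\ge1$, Markov's inequality gives
\[
\Pb(Z_i\le x)\le\Pb(|\zeta_i|>\sqrt{\lambda_i}/2)+\Pb(S_i\ge\lambda_i/(4x))
\le(4+4xc_i)/\lambda_i\le8xc_i/\lambda_i .
\]

For the expansion, write
\[
T-T^0-|\lambda|=\sum_i\lambda_i(W_i-1)+2\sum_i\sqrt{\lambda_i}\,\zeta_iW_i .
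\]
We have $\E W_i=1$ and $\|W_i-1\|_{3/2}\le Cc_i^{-1/2}$ for all $c_i\ge4$. The inequality of von Bahr and Esseen~\cite{BE} states that $\E|\sum Y_i|^{3/2}\le2\sum\E|Y_i|^{3/2}$ for independent centred $Y_i$. So the first sum has $L^{3/2}$ norm at most $C|\lambda|^{2/3}\mu^{1/3}=o(s+|\lambda|)$.

Given the $W_i$, the sum $\sum_i\sqrt{\lambda_i}\zeta_iW_i$ is centred normal with variance $\sum_i\lambda_iW_i^2$. Sensors with $c_i\ge5$ contribute $O_P(|\lambda|)$ to this variance, because $\E W_i^2\le3$. There are $o(s^2)$ sensors with $c_i=4$, since their $v_i$ tend to infinity uniformly. For them $\Pb(W_i>x)\le x^{-2}/2$, so their largest $W_i$ is $o_P(s)$. As $\E\sum_i\lambda_iW_i=|\lambda|$, they contribute $o_P(s|\lambda|)$. This proves~\eqref{e:shift}.

The expansion holds for every deterministic sequence. It is therefore uniform over $\{\mu\le\eta s\}$ whenever $\eta\to0$. The random case follows by conditioning on $\lambda$.
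\end{proof}

\subsection{Power of the additive rule}

By Lemma~\ref{l:null}, the threshold $z$ in~\eqref{e:add} tends to $z_\alpha$. The rule is monotone, so it suffices to consider sequences with $|\lambda|=\Lambda$. Along a subsequence with $\mu/s\to0$, Lemma~\ref{l:alt} gives $T/s\Rightarrow\mathcal N(\delta,1)$. Along a subsequence with $\mu\ge\eta s$ for a fixed $\eta>0$, the miss probability is at most $8\varepsilon/\eta\to0$. Hence
\begin{equation}\label{e:attain}
\liminf D(\phi_A;\Lambda)\ge\Phi(\delta-z_\alpha).
\end{equation}

\subsection{Priors with polynomial likelihood ratios}

The next lemma uses the Gaussian integral device of Kiefer and Schwartz~\cite{KS}. In Model V, Bayes factors that are powers of $Z$ also arise from the priors of Maruyama and George~\cite{MG}. The lemma makes an invariance reduction unnecessary. This matters in Model C, where the Hunt--Stein theorem does not justify reduction to the $Z_i$.

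\begin{lem}\label{l:prior}
Consider one sensor in either model. Let $f$ be a polynomial of degree $m<c/2$ with nonnegative coefficients and $\E_0f(Z)=1$. There are probability priors, one on the null hypothesis and one on the whole parameter space, whose marginal densities for the raw data satisfy $q_1=q_0f(Z)$.
\end{lem}

\begin{proof}
After a known invertible linear transformation, the data are an $r\times p$ matrix $Y$ with mean $\Theta$ and an $(N-r)\times p$ matrix $U$ with mean zero. All rows are independent and normal with covariance $\Sigma$. We have $(r,p)=(d,1)$ in Model V and $(r,p)=(1,d)$ in Model C. In both cases $c=N-r-p+1$ and $Z=\det A_1/\det A_0$, where $A_0=U^TU$ and $A_1=A_0+Y^TY$.

For $0\le j\le m$ put
\[
h_j=(\det A_1)^{-(m-j)}(\det A_0)^{-j}e^{-\tr A_1/2}=h_0Z^j .
\]
The quantity $(\det A)^{-k}$ is a constant multiple of $\int_{\mathbb R^{p\times2k}}e^{-\tr(GG^TA)/2}dG$. Hence $h_j$ is an integral, against a positive measure, of functions
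\[
\exp\{-\tfrac12\tr(\Omega_1Y^TY)-\tfrac12\tr(\Omega_0U^TU)\},\qquad
\Omega_1=I+GG^T,\quad\Omega_0=\Omega_1+HH^T,
\]
where $G$ has $2(m-j)$ columns and $H$ has $2j$ columns.

Each such function is proportional to the marginal density obtained when $\Sigma=\Omega_0^{-1}$ and the rows of $\Theta$ are independent $\mathcal N(0,\Omega_1^{-1}-\Omega_0^{-1})$. This last matrix is positive semidefinite, and it vanishes for $j=0$. So every $h_j$ is a positive mixture of model densities, and $h_0$ is a mixture of null densities.

We have $h_j\le h_m$. The integral of $h_m$ is proportional to $\E(\det A_0)^{-m}$ at $\Sigma=I$. This is finite, because $\det A_0$ is then a product of independent chi-square variables with at least $c>2m$ degrees of freedom each. By Tonelli's theorem all the mixing measures are finite.

Put $q_0=h_0/\int h_0$. Then $q_0f(Z)$ is a nonnegative combination of the $h_j$. It integrates to one, since $Z$ has its null law under $q_0$.
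\end{proof}

With $V_i=Z_i/\E_0Z_i$ and $p_i=t(N_i-2)/m_i\in(0,1]$, we have
\[
1+u_i=1-p_i+p_iV_i .
\]
Thus $\ell_i=(1+u_i)^{m_i}/\E_0(1+u_i)^{m_i}$ is a polynomial in $Z_i$ with nonnegative coefficients. Its degree is below $c_i/2$, by~\eqref{e:m} and $c_i\ge4$. Apply Lemma~\ref{l:prior} independently to the sensors. We obtain a null mixture $Q_0$ and a prior $\Pi$ with mixture $Q_1$, such that $dQ_1/dQ_0=\ell:=\prod_i\ell_i$.

\begin{lem}\label{l:lan}
Under $\Hc_0$, the sequence $\ell$ is uniformly integrable and $\log\ell=\nu T/s-\nu^2/2+o_P(1)$.
\end{lem}

\begin{proof}
Put $\tilde\ell=\ell\prod_{m_i=1}\one\{u_i\le1\}$. If $m_i=1$ then $\ell_i=1+u_i$. By Lemma~\ref{l:null}(ii),
\[
\E(\ell-\tilde\ell)\le\sum_{m_i=1}\E[1+u_i;u_i>1]\to0 .
\]
For these sensors $u_i\ge-1$ and $\E[u_i;u_i\le1]\le0$. So Lemma~\ref{l:null}(iii) gives $\E[\ell_i^2;u_i\le1]\le1+Ct^2v_i$.

For a sensor with $m\ge2$, Jensen's inequality gives $\E(1+u)^m\ge1$ and $\E(1+u)^{2m}\le1-p+p\E V^{2m}\le\E V^{2m}$. By~\eqref{e:mom} and~\eqref{e:m},
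\[
\E V^{2m}=\prod_{k=1}^{2m}\Big(1+\frac{2(k-1)d}{(c-2k)(N-2)}\Big)
\le\exp\frac{8m^2d}{c(N-2)}\le e^{16t^2v}.
\]
Thus $\E\tilde\ell^2\le\exp(Ct^2\sum_iv_i)=O(1)$. This proves uniform integrability.

Next put $\Delta_i=m_i\{u_i-\log(1+u_i)\}$. Then $\log\ell$ differs from $tT-\sum_i\Delta_i$ by a nonrandom quantity. By Lemma~\ref{l:null}(ii), we can let $\eta\to0$ so slowly that $\sum_i\Pb(|u_i|>\eta)\to0$. When $|u_i|\le\eta\le1/2$, we have $0\le\Delta_i\le m_iu_i^2\le\eta t|X_i|$. By Lemma~\ref{l:null}(iii), the variance of $\sum_i\Delta_i\one\{|u_i|\le\eta\}$ is $O(\eta^2)$.

Therefore $\log\ell=\nu T/s-b+o_P(1)$ for a nonrandom sequence $b$. Along a subsequence with $b\to b_\infty\in[-\infty,\infty]$, we have $\ell\Rightarrow\exp(\nu\zeta-b_\infty)$, where $\zeta$ is standard normal. Uniform integrability and $\E\ell=1$ force $b_\infty=\nu^2/2$.
\end{proof}

\subsection{The converse bound}

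Take $\nu>\delta$. By Lemma~\ref{l:lan} and Le Cam's first and third lemmas~\cite[Chapter 6]{vdV}, $Q_1$ is contiguous to $Q_0$, and under $Q_1$
\[
T/s\Rightarrow\mathcal N(\nu,1),\qquad\max_iZ_i=o_P(s).
\]
If $\mu\ge\eta s$, Lemma~\ref{l:alt} gives $\Pb_\lambda(\max_iZ_i>\eta s/16)\ge1/2$. Hence $\mu=o_P(s)$ under $\Pi$.

The conditional law of $(Z_i)$ given the parameters depends only on $\lambda$. We may therefore realize the joint law of $\lambda$ and $(Z_i)$ by~\eqref{e:couple}, with noise independent of $\lambda$. Then~\eqref{e:shift} applies. Since $T/s$ and $T^0/s$ are tight, so is $|\lambda|/s$, and
\[
T/s=T^0/s+|\lambda|/s+o_P(1).
\]
The first two terms on the right are independent, and $T^0/s\Rightarrow\mathcal N(0,1)$. Dividing characteristic functions gives $\E e^{\mathrm i\omega|\lambda|/s}\to e^{\mathrm i\omega\nu}$. So $|\lambda|/s\to\nu$ in probability, and $\Pi(|\lambda|\ge\Lambda)\to1$.

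Every level $\alpha$ test satisfies $\int\phi\,dQ_0\le\alpha$. With $q=\exp(\nu z_\alpha-\nu^2/2)$ we get
\[
D(\phi;\Lambda)\,\Pi(|\lambda|\ge\Lambda)\le\int\phi\,dQ_1\le q\alpha+\E_0(\ell-q)_+ .
\]
The right side does not depend on $\phi$, and by Lemma~\ref{l:lan} it tends to $\Phi(\nu-z_\alpha)$. Letting $\nu\downarrow\delta$ gives $\limsup D^*(\Lambda)\le\Phi(\delta-z_\alpha)$. With~\eqref{e:attain}, this proves the theorem. \qed

\section{Proofs of Corollary~\ref{c:rates} and Theorem~\ref{t:glrt}}\label{a:glrt}

\subsection{The required SNR}

For $c\ge5$ take $s^2=2dK(N-2)/(c-4)$. For $c=4$ take $s^2=d(d+2)K(\log K)/2$. In both cases~\eqref{e:growth} holds. Since $D^*$ is nondecreasing, Theorem~\ref{t:sharp} gives $\Lambda^*\sim\delta_*s$.

Now let $c\le3$. We have $\E_0L_\Lambda^2\le L_\Lambda(1)\le C(1+\Lambda)^{c/2}$. Thus
\[
D^*(\Lambda)\le\alpha+\E_0\Big|K^{-1}\sum_iL_\Lambda(B_i)-1\Big|
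\le\alpha+\sqrt{C(1+\Lambda)^{c/2}/K}.
\]
So $\Lambda^*$ is at least a positive multiple of $K^{2/c}$.

For the reverse bound, use the monotone size $\alpha$ test that rejects for large $\sum_iR_i/S_i$. The tails of $R_i^0/S_i$ and $1/S_i$ are asymptotic to constant multiples of $x^{-c/2}$. So $\max_iS_i^{-1}=O_P(K^{2/c})$. By the stable limit theorem there are constants $a_K$ with $\sum_iR_i^0/S_i=a_K+O_P(K^{2/c})$. The critical value is therefore $a_K+O(K^{2/c})$.

Let $|\lambda|=\Lambda$ and $A=\sum_i\lambda_i/S_i$. By~\eqref{e:couple}, for a standard normal variable $\zeta$,
\[
\sum_i\frac{R_i-R_i^0}{S_i}=A+2\zeta\Big(\sum_i\frac{\lambda_i}{S_i^2}\Big)^{1/2}
\ge\frac A2-2\zeta^2\max_iS_i^{-1}.
\]
The Cauchy--Schwarz inequality gives $A\ge\Lambda^2/\sum_i\lambda_iS_i$. By Markov's inequality, $\Pb(A<\eta\Lambda)\le c\eta$. So the power exceeds $\beta$, uniformly in $\lambda$, once $\Lambda/K^{2/c}$ is a large enough constant. \qed

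\subsection{The GLRT is not minimax}

Tests based on $B$ have the same powers in both models. Hence $D^*$ is at least as large in Model C as in Model V, and it suffices to treat Model V.

Suppose that $\phi_G$ is minimax. By Lemma~\ref{l:saddle}, it equals $\one\{g_\pi>q\}$ almost everywhere, for a prior $\pi$ on the simplex. By continuity, $g_\pi=q$ on the boundary of the GLRT rejection region inside the open cube. This boundary is a level set of $\prod_i(1-b_i)^{N_i}$.

Label the sensors so that $\int\lambda_1\,d\pi>0$. Choose a boundary point $b^0\in(0,1)^K$ and put
\[
b_1(w)=1-(1-b_1^0)e^{w/N_1},\qquad b_2(w)=1-(1-b_2^0)e^{-w/N_2},
\]
with the other coordinates fixed. For small real $w$ this curve stays on the boundary. So the entire function $w\mapsto g_\pi(b(w))$ is identically $q$.

Let $\operatorname{Re}w\to+\infty$ along a horizontal line on which $e^{w/N_1}$ is negative. Then $b_1\to+\infty$ through real values, and $b_2\to1$. Uniformly in $\lambda_2\in[0,\Lambda]$, the real part of $L_{2,\lambda_2}(b_2)$ is eventually bounded below by a positive constant. The factors with $i>2$ are real and at least $e^{-\Lambda/2}$. Finally, $L_{1,\lambda_1}(b_1)\ge e^{-\Lambda/2}(1+\lambda_1b_1/2)$. Hence $\operatorname{Re}g_\pi(b(w))\to\infty$. This contradiction proves part (a).

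\subsection{The SNR required by the GLRT}

For a sensor of fixed dimensions, \eqref{e:couple} gives
\begin{equation}\label{e:log}
\log Z_i=\log(1+\lambda_i)+O_P(1),\qquad\text{uniformly in }\lambda_i\ge0.
\end{equation}

In part (b), some sensor has SNR at least $\Lambda/K$. By monotonicity and symmetry, $D(\phi_G;\Lambda)$ lies between the powers at $(\Lambda/K)e_1$ and at $\Lambda e_1$. Take $\log\Lambda=\delta\tau\sqrt K$ with $\delta>0$. By~\eqref{e:log} and the central limit theorem for the other $K-1$ sensors, both powers tend to $\Phi(\delta-z_\alpha)$. This proves (b).

In part (c), $\rho$ is bounded and $v_2\sim4n$, so~\eqref{e:growth} holds with $s=2\sqrt n$. Theorem~\ref{t:sharp} gives $\Lambda^*\sim2\delta_*\sqrt n$. When $\lambda_2=0$, the delta method gives
\[
\frac{N_2(\log Z_2-\log2)}{2\sqrt n}\Rightarrow\mathcal N(0,1).
\]
Take $N_1\log\Lambda=2\delta\sqrt n$ with $\delta>0$. By~\eqref{e:log}, the powers of $\phi_G$ at $(\Lambda,0)$ and $(\Lambda/2,0)$ both tend to $\Phi(\delta-z_\alpha)$. At $(0,\Lambda/2)$ we have $Z_2\to\infty$ in probability, so the power tends to one.

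Every $\lambda$ with $|\lambda|\ge\Lambda$ dominates $(\Lambda/2,0)$ or $(0,\Lambda/2)$. Hence $D(\phi_G;\Lambda)\to\Phi(\delta-z_\alpha)$, and so $N_1\log\Lambda_G\sim2\delta_*\sqrt n$. \qed

\begin{thebibliography}{99}

\bibitem{DS} Das Gupta, S. and Sarkar, S. K. (1984). On TP$_2$ and log-concavity. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser. \textbf{5}, 54--58.

\bibitem{FLY} Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} \textbf{83}, 1497--1541.

\bibitem{FR} Finner, H. and Roters, M. (1997). Log-concavity and inequalities for chi-square, $F$ and beta distributions with applications in multiple comparisons. \emph{Statist. Sinica} \textbf{7}, 771--787.

\bibitem{HTG} Hu, Z., Tong, T. and Genton, M. G. (2019). Diagonal likelihood ratio test for equality of mean vectors in high-dimensional data. \emph{Biometrics} \textbf{75}, 256--267.

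\bibitem{IS} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem{KS} Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.} \textbf{36}, 747--770.

\bibitem{LR} Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

\bibitem{Marden} Marden, J. I. (1982). Combining independent noncentral chi squared or $F$ tests. \emph{Ann. Statist.} \textbf{10}, 266--277.

\bibitem{MG} Maruyama, Y. and George, E. I. (2011). Fully Bayes factors with a generalized $g$-prior. \emph{Ann. Statist.} \textbf{39}, 2740--2765.

\bibitem{DLMF} Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

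\bibitem{OT} Oreshkin, B. N. and Turkina, E. Y. (2013). Sensor fusion for bimodal generalized likelihood ratio test with unknown noise variances. arXiv:1309.0997.

\bibitem{PS} Proschan, F. and Sethuraman, J. (1976). Stochastic comparisons of order statistics from heterogeneous populations, with applications in reliability. \emph{J. Multivariate Anal.} \textbf{6}, 608--616.

\bibitem{Shin} Shin, M., Seo, K., Lee, S. H. and Lim, J. (2026). Block-independent likelihood ratio testing for high-dimensional mean vectors with applications to matrix-variate data. arXiv:2605.21848.

\bibitem{SD} Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. \emph{J. Multivariate Anal.} \textbf{99}, 386--402.

\bibitem{Szabo} Szab\'o, B., van der Vaart, A., Vuursteen, L. and van Zanten, H. (2023). Optimal testing using combined test statistics across independent studies. arXiv:2310.19541.

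\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{BE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} \textbf{36}, 299--303.

\bibitem{Wang} Wang, P. (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.

\end{thebibliography}

\end{document}
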